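# Secret Multi-Agent Coordination with Lagrangian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study $N$ agents that solve an unknown convex program from exact samples of its Lagrangian, which are broadcast publicly. The agents have private random numbers, but no shared key and no other channel. We assume Lipschitz gradients, a saddle point in a known bounded set, and partial derivatives bounded away from zero at the initial state. We construct a protocol that reaches an $\varepsilon$-solution and hides the program from an outside listener. Unless the initial state is already such a solution, the broadcast is a fixed function of its first value, a discretized approximation of the optimal value, and noise whose law is independent of the program up to total variation $\delta$. For fixed small $\varepsilon$, the protocol takes $O(N+\delta^{-2})$ measurements, and this order is optimal in the worst case. Without smoothness, $\exp(\Omega(1/\delta))$ measurements are necessary. The construction also applies to unicycles.

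*Keywords:* multi-agent systems, convex optimization, extremum seeking, saddle points, information-theoretic secrecy.

## 1. INTRODUCTION

We are concerned with convex programs

$$\min_{x\in\mathbb R^n}F(x)\quad\text{s.t. } g_j(x)\le 0,\quad j=1,\dots,m,\tag{1}$$

to be solved by agents who know neither $F$ nor the $g_j$. Each of the $N=n+m$ entries of $z=(x,\lambda)$ is the state of one agent. The team has to approach a saddle point of the Lagrangian

$$L(x,\lambda)=F(x)+\sum_{j=1}^m\lambda_jg_j(x).\tag{2}$$

Its only source of information is the current value of $L$, which is broadcast to everybody.

When gradients are available, one can use the dynamics of Arrow et al. (1958). Lie bracket approximations (Dürr et al. (2013a)) lead to gradient-free versions. Dürr et al. (2013b) measured the constraints separately, and Grushkovskaya and Ebenbauer (2016) obtained practical stability from the single signal $L$. The latter authors also suggested that such a broadcast could be useful for security, since little information is exchanged. A publicly known deterministic law gives no such protection: a listener can feed the broadcast into a copy of the controller and recover every displacement. So how little can a Lagrangian broadcast reveal, and at what cost?

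The first reading is necessarily public, and the last one is close to the optimal value $L^*$. We show that almost nothing else has to be disclosed. Assume that $L$ has a Lipschitz gradient and a saddle point in a known bounded set, and that every agent influences $L$ at the initial state. Let $\varepsilon$ be the accuracy and $\delta$ the secrecy level in total variation.

- There is a protocol whose broadcast looks like a ramp from the first reading to about $L^*$, with problem-independent noise on top. It needs no key in advance and takes $O(N+\delta^{-2})$ measurements for fixed $\varepsilon$ (Theorem 1).
- For small $\varepsilon$, both terms are necessary in the worst case, even for a centralized controller. In particular, perfect secrecy is impossible (Theorem 2).
- If $L$ is only Lipschitz, $\exp(\Omega(1/\delta))$ measurements are necessary (Theorem 2).

Privacy in distributed optimization is usually obtained from added noise (Han et al. (2017)), encryption (Alexandru et al. (2018)), or correlated masks exchanged between neighbors (Gupta et al. (2020)). For derivative-free methods, Wang and Tang (2026) derive differential privacy from the randomness of gradient estimators, and Xie (2026) works with transformed objective values. In our setting nothing can be done to the signal: the listener hears the true values of $L$, and the agents can only choose where to move. The closest formulation is learner privacy (Tsitsiklis et al. (2018); Xu et al. (2021)), where the adversary sees the queries but not the answers. We study the reverse situation, for which we know of no earlier complexity bounds.

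Several ingredients are borrowed. Letting a receiver mask a transmission with its own noise is known from physical-layer security (Tekin and Yener (2008); Gollakota and Katabi (2011)). Our planner uses averaging of gradient steps (Nedić and Ozdaglar (2009)) and a switching rule in the spirit of Polyak (1967). The exponent in $\delta^{-2}$ resembles the square root law of covert communication (Bash et al. (2013)). The lower bound of order $N$ is standard; see Dorn et al. (2026) for recent bounds without secrecy.

The results have a limited scope. Readings are exact and are taken at discrete times, the agents have memory, and no secrecy is claimed between the agents themselves. The dependence on $\varepsilon$ is polynomial but has not been optimized.

Section 2 fixes the model. Section 3 constructs the protocol for single integrators, Section 4 proves the lower bounds, and Section 5 treats unicycles.

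## 2. PRELIMINARIES

### 2.1 Saddle points

Let $Z=X\times\Lambda\subset\mathbb R^n\times\mathbb R^m_+$ be a compact convex set of diameter at most $1$, and let $Z_1$ be its closed $1$-neighborhood. The set $Z$, the initial state $z^0\in Z$ and a number $\sigma>0$ are public. We consider problems with the following properties.

**A1** $F$ and the $g_j$ are convex, and $Z$ contains a saddle point of $L$.

**A2** On $Z_1$, $\|\nabla L\|\le1$ and $\nabla L$ is $1$-Lipschitz.

**A3** $|\partial L(z^0)/\partial z_i|\ge\sigma$ for $i=1,\dots,N$.

Other known bounds in A2 and on the diameter are reduced to these by rescaling $z$ and $L$. The number of measurements will not depend on $\sigma$.

The saddle value $L^*$ is the optimal value of (1). For $z=(x,\lambda)\in Z$, the duality gap is

$$\Gamma(z)=\max_{\Lambda}L(x,\cdot)-\min_X L(\cdot,\lambda).$$

Both $L(z)$ and $L^*$ lie between the two terms on the right. Together with convexity, this gives

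$$|L(z)-L^*|\le\Gamma(z)\le\|\nabla L(z)\|.\tag{3}$$

**Definition 1.** A state is an *$\varepsilon$-solution* if it lies within distance $\varepsilon$ of some $q\in Z$ with $\Gamma(q)\le\varepsilon$.

### 2.2 Protocols and secrecy

Single integrators $\dot z=u$ can perform any displacement between two sampling instants. We therefore describe a control law by the sampled states.

**Definition 2.** A *protocol of length $T$* produces states $z(0)=z^0,z(1),\dots,z(T)\in Z_1$ and readings $y_t=L(z(t))$. Agent $i$ chooses $z_i(t)$ as a measurable function of $y_0,\dots,y_{t-1}$ and of its own random numbers. The random numbers of different agents are independent.

The listener knows the protocol and hears all readings. The *censored broadcast* is obtained by replacing every reading with $|y_t-L^*|\le\varepsilon$ by a blank.

**Definition 3.** A protocol is *$\delta$-secret* if, for any two problems with the same $L(z^0)$ and the same $L^*$, the laws of the censored broadcasts are within total variation distance $\delta$.

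Censoring makes the lower bounds stronger. For our protocol we also describe the uncensored broadcast.

### 2.3 Hellinger distance

Write $H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_{L^2}$. This is a metric, $\mathrm{TV}\le H\le\sqrt2$, and $H^2$ is jointly convex (see Tsybakov (2009) for background). Suppose that the conditional law of $\xi_t$, given the past, is always within $H_t$ of a fixed law $\Pi_t$. Integrating the affinities $1-H^2/2$ backwards in time gives

$$H^2\Big(\xi,\bigotimes\nolimits_t\Pi_t\Big)\le\sum\nolimits_tH_t^2.\tag{4}$$

Throughout, $V$ has the density $f(v)=\cos^2(\pi(v-2)/2)$ on $[1,3]$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Lemma 1.** *If $\psi\in C^1[1,3]$ satisfies $|\psi(v)-v|\le\theta$ and $|\psi'(v)-1|\le\theta$, then $H(\psi(V),V)=O(\theta)$.*

*Proof.* We may assume $\theta\le1/2$. Extend $\psi$ to $\mathbb R$ with slope $1$, and $f$ by zero. A change of variables gives

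$$H^2=\int\Big(\sqrt{f(v)}-\sqrt{f(\psi(v))\psi'(v)}\Big)^2dv.$$

The integrand vanishes outside $[0,4]$. It is $O(\theta^2)$ because $\sqrt f$ is bounded and Lipschitz on $\mathbb R$. ∎

## 3. AGENTS WITH SINGLE-INTEGRATOR DYNAMICS

**Theorem 1.** *For all $\varepsilon,\delta\in(0,1)$ there is a protocol of length*

$$T=O(\varepsilon^{-14}N+\varepsilon^{-28}\delta^{-2})$$

*with the following properties on the class of problems satisfying A1–A3.*

*(i) The state stays within distance $\varepsilon$ of $Z$, and $z(T)$ is always an $\varepsilon$-solution.*

*(ii) The protocol is $\delta$-secret.*

*(iii) There are a map $\Psi$ and a law $\Pi$, both independent of the problem, such that, unless $z^0$ is already an $\varepsilon$-solution,*

$$(y_1,\dots,y_T)=\Psi(y_0,c,\xi),\qquad \mathrm{TV}(\xi,\Pi)\le\delta/2.$$

*Here $c$ is a random number with $|c-L^*|\le\varepsilon$, and $c-y_0$ belongs to a fixed set of $O(\varepsilon^{-14})$ numbers.*

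Thus, apart from $y_0$ and the error $\delta$, the listener gains only one number with $O(\log(2/\varepsilon))$ bits, however large the team is. This number may be correlated with $\xi$. Note that (i) allows multipliers as low as $-\varepsilon$.

The proof has three parts. A planner finds a path to a saddle point along which $L$ follows a ramp. Masked measurements allow agents with a common key to follow this path. The key is created through the broadcast.

For a sufficiently large absolute constant $C_0$, put

$$\gamma=\frac1{\lceil C_0/\varepsilon\rceil},\quad \beta=\gamma^4,\quad\eta=\gamma^6,\quad E=\frac1{\eta\beta},\quad\nu=\frac{\eta\beta^2}4,\quad K=\frac3\nu.$$

### 3.1 Saddle point seeking along a ramp

The planner is a deterministic computation. It produces points $q_k=(x_k,\lambda_k)\in Z$ and levels $c_k$ for $k=0,\dots,K$, starting from $q_0=z^0$ and $c_0=y_0$. Let

$$e_k=L(q_k)-c_k,\qquad r_k=(|e_k|+\eta)/\gamma.$$

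In stage $k$ it receives estimates $p_k=(p_k^x,p_k^\lambda)$ and $\ell_k$ such that

$$\|p_k-\nabla L(q_k)\|\le2r_k,\qquad|\ell_k-L(q_k)|\le r_k^2.\tag{5}$$

If $\|p_k\|<2\gamma$, it *freezes*: the point and the level never change again. Otherwise it performs a stage of the search or, when that is over, of the approach.

**Search.** The stages are grouped into epochs of $E$ stages.

- If $\ell_k\ge c_k$, it is a primal turn. If $\langle p_k^x,x_k-x\rangle\le\beta$ for all $x\in X$, the planner waits ($q_{k+1}=q_k$) and issues $\lambda_k$ as a *lower certificate*. Otherwise it replaces $x_k$ by $\mathrm{Proj}_X(x_k-\eta p_k^x)$.
- If $\ell_k<c_k$, it is a dual turn. If $\langle p_k^\lambda,\lambda-\lambda_k\rangle\le\beta$ for all $\lambda\in\Lambda$, the planner waits and issues $x_k$ as an *upper certificate*. Otherwise it replaces $\lambda_k$ by $\mathrm{Proj}_\Lambda(\lambda_k+\eta p_k^\lambda)$.
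- At the end of an epoch without waits, select a side that had at least $E/2$ turns. For the primal side, issue the mean of $\lambda_k$ over its turns as a lower certificate. For the dual side, issue the mean of $x_k$ over its turns as an upper certificate.

The search ends as soon as both types have been issued. The level is constant in the first epoch, and from the last stage of the search on. In between, it falls by $\nu$ per stage if the certificates so far are upper ones, and rises by $\nu$ if they are lower ones.

**Approach.** Let $\bar x,\bar\lambda$ be the latest certificates and $c$ the final level. Divide the segments from the current $x$ to $\bar x$ and from the current $\lambda$ to $\bar\lambda$ into $1/\eta$ equal steps each. Advance $x$ by one step if $\ell_k\ge c$, and $\lambda$ otherwise. Once one of them has arrived, advance the other. Freeze when both have arrived.

**Lemma 2.** *Let $\|\nabla L(z^0)\|\ge2\gamma$. If (5) holds up to stage $k$, then*

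$$\|q_{k+1}-q_k\|\le2\eta,\qquad|e_{k+1}|\le3\beta,\qquad\|\nabla L(q_{k+1})\|\ge3\gamma/2.$$

*If it holds in all stages, then $\Gamma(q_K)\le3\gamma$, the level $c=c_K$ satisfies $|c-L^*|\le4\gamma$, and*

$$c_k=c_0+\operatorname{sgn}(c-c_0)\min\{\nu(k-E)_+,\ |c-c_0|\}.\tag{6}$$

*Proof.* We argue by induction. If $|e_k|\le3\beta$, then $r_k\le4\gamma^3$ and $\|p_k\|\le2$, so the step is at most $2\eta$. The point moves only if $\|p_k\|\ge2\gamma$, and then

$$\|\nabla L(q_{k+1})\|\ge2\gamma-8\gamma^3-2\eta\ge3\gamma/2.$$

If the planner freezes because $\|p_k\|<2\gamma$, then $\Gamma(q_k)\le3\gamma$ by (3).

*During the search, $|e_k|\le4\eta$.* While this bound holds, the errors in (5) are at most $\beta/2$ and $\eta$, respectively. Consider a primal step, and choose $x\in X$ with $\langle p_k^x,x_k-x\rangle>\beta$. The projection maximizes

$$\langle p_k^x,x_k-x'\rangle-\|x_k-x'\|^2/(2\eta)$$

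over $x'\in X$. The choice $x'=x_k+\eta\beta(x-x_k)$ shows that the maximum is at least $\eta\beta^2/2$. With $D=x_k-x_{k+1}$, A2 gives

$$L(q_k)-L(q_{k+1})\ge\langle p_k^x,D\rangle-\frac\beta2\|D\|-\frac{\|D\|^2}2\ge\langle p_k^x,D\rangle-\frac{\|D\|^2}{2\eta}-\frac{\eta\beta^2}4\ge\nu.$$

In the same way, a dual step raises $L$ by at least $\nu$.

One stage changes $e_k$ by at most $3\eta$, so the bound persists if $|e_k|\le\eta$. If $e_k>\eta$, it is a primal turn. A step lowers $L$ at least as much as the level can fall. A wait issues a lower certificate, so the level does not fall in that stage. In both cases $-2\eta\le e_{k+1}\le e_k$. The case $e_k<-\eta$ is symmetric.

*Certificates.* By convexity, for $x\in X$,

$$L(x,\lambda_k)\ge c_k-4\eta-\beta/2-\langle p_k^x,x_k-x\rangle.$$

At a primal wait, the inner product is at most $\beta$. For primal steps we have

$$\|x_{k+1}-x\|^2\le\|x_k-x\|^2-2\eta\langle p_k^x,x_k-x\rangle+4\eta^2.$$

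If an epoch contains at least $E/2$ such steps, summation bounds the mean of the inner products by $\beta+2\eta$. Hence every lower certificate $\bar\lambda$ satisfies $\min_XL(\cdot,\bar\lambda)\ge c'-2\beta$ for some level $c'$ of its epoch. Likewise, every upper certificate satisfies $\max_\Lambda L(\bar x,\cdot)\le c'+2\beta$, where we use convexity in $x$ to pass to the mean.

Every completed epoch issues a certificate, and the level varies by at most $2E\nu=\beta/2$ over two epochs. A falling level therefore stays above $L^*-3\beta$, and a rising level stays below $L^*+3\beta$. Since $|c_0-L^*|\le1$, the search lasts at most $2/\nu$ stages. If it ends without freezing, the latest certificates come from its last two epochs, so

$$\min_XL(\cdot,\bar\lambda)\ge c-3\beta,\qquad\max_\Lambda L(\bar x,\cdot)\le c+3\beta.\tag{7}$$

*During the approach, $|e_k|\le3\beta$.* The error of $\ell_k$ is now at most $16\gamma^6\le\beta$. Suppose that $x$ advances. By convexity and (7),

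$$L(q_{k+1})\le\max\{L(q_k),L(\bar x,\lambda_k)\}\le c+3\beta.$$

If $\lambda$ has arrived, the lower bound follows from (7). Otherwise $\ell_k\ge c$, so $L(q_{k+1})\ge c-\beta-\eta$. An advance of $\lambda$ is symmetric. The approach takes at most $2/\eta$ stages, and $\Gamma(\bar x,\bar\lambda)\le6\beta$.

Thus the planner has frozen by stage $K$, with $\Gamma(q_K)\le3\gamma$. By (3), $|c-L^*|\le3\beta+3\gamma\le4\gamma$. Formula (6) restates the rule for the level. ∎

### 3.2 Masked measurements

Suppose for now that all agents know a *key*, that is, a uniformly random bit string. Split $[1,3]$ into $2^B$ intervals of equal $f$-probability. A block of $B$ unused key bits selects one interval, whose left endpoint we call $\tilde V$. We regard $\tilde V$ as a rounding of $V$. The rounding error tends to zero uniformly as $B\to\infty$.

A *masked measurement* has a base $w$, a unit direction $u$, a slope estimate $s$, an amplitude $a$ and a reference value $Y$, all known to every agent. It is the reading $y$ at the state

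$$w+\frac{a\tilde V}{s}u+\varrho\,(V_1,\dots,V_N),$$

where agent $i$ draws $V_i$ privately from $f$. The sum of the first two terms is the *nominal point*, and $\xi=(y-Y)/a$ is the *normalized reading*. The last term is a jitter that hides the discreteness of $\tilde V$. It changes the reading by at most $3\varrho\sqrt N$.

**Lemma 3.** *Let $\operatorname{dist}(w,Z)\le1/2$, $\gamma/2\le s\le2$, $\theta\le1/20$, and*

$$|L(w)-Y|\le\theta a,\qquad|\langle\nabla L(w),u\rangle-s|\le\theta s,\qquad a\le\theta s^2.$$

*If $\varrho$ is small enough and then $B$ is large enough, depending only on $a,\theta,\gamma,N$, then $|\xi-\tilde V|=O(\theta)$ and $H(\xi,V)=O(\theta)$.*

*Proof.* Fix the jitter vector $\iota$, and take $3\varrho\sqrt N\le\theta\min(a,s)$. The function

$$\psi(v)=\big(L(w+\iota+avu/s)-Y\big)/a$$

has $\psi(0)=O(\theta)$ and $\psi'=1+O(\theta)$ on $[0,3]$. This proves the first claim. By Lemma 1 and convexity of $H^2$, it also proves the second one with $V$ in place of $\tilde V$.

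To compare the two versions, fix $V$. At $z'=w+aVu/s$, the slope along $u$ is at least $s/2$. Hence $|\partial_iL(z')|\ge s/(2\sqrt N)$ for some $i$. Fix the jitter of the other agents, and let $y'$ be the value of $L$ at $z'$ plus their jitter. In both versions, the map

$$V_i\mapsto (y-y')/(\varrho\,\partial_iL(z'))$$

differs from the identity in the $C^1$ norm by at most $C_{\gamma,N}(\varrho+|V-\tilde V|/\varrho)$. This is less than $\theta$ for suitable $\varrho$ and $B$. Lemma 1, convexity and the triangle inequality finish the proof. ∎

### 3.3 Key agreement

**Lemma 4.** *Let $\zeta,\delta'>0$ and a key length be given. In $3N-2$ rounds, staying within distance $\delta'$ of $z^0$, all agents can obtain the same key and the same vector $\hat p$ with $\|\hat p-\nabla L(z^0)\|\le\zeta$.*

*The readings are a fixed function of $y_0$ and a vector $\xi^0$. Up to total variation $\delta'$ in the joint law, $\xi^0$ has a problem-independent distribution and the key is independent of $(\xi^0,\hat p)$.*

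*Proof.* Put $b=e^{-A}$ and $\pi_i=\partial_iL(z^0)$. Below, $o(1)$ refers to $A\to\infty$, uniformly over the problems. Displacements are counted from $z^0$, and agents that are not mentioned stay there.

*Calibration.* Agent 1 moves by $\pm e^{-AV}$, with a uniform sign. The difference quotient $\hat\pi_1$ satisfies $|\hat\pi_1-\pi_1|\le b$. For large $A$, the sign of $y_1-y_0$ is uniform. Given this sign, $-A^{-1}\log|y_1-y_0|=\psi(V)$ with

$$\psi(v)=v-A^{-1}\log|\pi_1|+o(1),\qquad\psi'(v)=1+O(b/\sigma).$$

The sign and this logarithm form the first entry of $\xi^0$. By A3 and Lemma 1, its law is within $o(1)$ of a fixed law.

In each later round, agent 1 moves by $bV/\hat\pi_1$ with a fresh private $V$. One other agent $i$ moves by some $d\in[0,b^{3/2}]$. The corresponding entry of $\xi^0$ is

$$(y-y_0)/b=V+\pi_id/b+O(b/\sigma^2).\tag{8}$$

For fixed $d$, its derivative in $V$ is $1+O(b/\sigma^2)$. By Lemma 1, its law is within $o(1)$ of $f$, whatever $d$ is. Agent 1 knows $V$, and can subtract it.

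*Gradient.* Agents $2,\dots,N$ use $d=b^{3/2}$ in turn. By (8), agent 1 learns each $\pi_i$ with error $o(1)$. It rounds the result to a vector $\hat p$ on a fixed finite grid, draws the key, and encodes both as a message $S\in\mathbb Z/R\mathbb Z$. The integer $R$ does not depend on $A$.

*Delivery.* Each agent $i\ge2$ is served in two rounds. In the first, it draws $R_i$ uniformly from $\{1,\dots,R\}$ and uses $d=b^{3/2}R_i/R$. By (8) and A3, agent 1 recovers $R_i$ exactly when $A$ is large.

In the second round, $d=0$. Split $[1,3]$ into $R$ intervals of equal $f$-probability. Agent 1 draws its variable $V'$ from $f$ conditioned on interval number $S+R_i \bmod R$, with margins of width $\sqrt b$ removed. By (8), agent $i$ identifies this interval without error, and so obtains $S$.

*Secrecy.* The first $N$ rounds are independent of the key, and their entries of $\xi^0$ are within $o(1)$ of a fixed product law. Now condition on these rounds and on the key, so that $S$ is fixed. Since $S+R_i$ is uniform, the law of $V'$ is within $o(1)$ of $f$ in total variation. Given $(R_i,V')$, the first delivery entry is within $o(1)$ of $f$. The two delivery entries of agent $i$ are therefore within $o(1)$ of $f\otimes f$. The pairs of different agents are conditionally independent. It remains to take $A$ large. ∎

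### 3.4 Proof of Theorem 1

For a large absolute constant $C_1$, let

$$M=\lceil C_1K/\delta^2\rceil,\qquad a=\beta/M,\qquad\zeta=\beta/(MN)^2.$$

We then choose a small amplitude $\alpha$, a much smaller $\varrho$, and a large $B$, in this order.

The agents first run Lemma 4 with $\delta'=\min(\delta/4,\gamma)$ and with $B$ key bits for every later round. If $\|\hat p\|<3\gamma$, they return to $z^0$ and stay there. In this case $\Gamma(z^0)\le4\gamma$ by (3). Otherwise they proceed as follows. Every quantity below is computed from $\hat p$, the readings and the key blocks already used, so all agents know it.

**Surveys.** The agents store an *anchor* $w$, a reading $y^w$ with $|y^w-L(w)|\le3\varrho\sqrt N$, a unit vector $u$ and a number $s$. We will maintain that $\langle\nabla L(w),u\rangle\ge\gamma$ and that $s$ approximates this slope with relative error $O(1/M)$. Initially $w=z^0$, $y^w=y_0$, $s=\|\hat p\|$ and $u=\hat p/s$.

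A *survey* along vectors $v_1,\dots,v_d$ of norm at most $1$ consists of $d+1$ masked measurements with amplitude $\alpha$ and reference $y^w$. The first has base $w$, and afterwards $s$ is replaced by $s\xi/\tilde V$. The others have bases $w+\alpha^{3/2}v_i$ and yield the estimates $(\xi-\tilde V)/\sqrt\alpha$.

If $\varrho\sqrt N\le\alpha^2$, Taylor's formula shows that the new $s$ has error $O(\alpha/\gamma)$, and that the estimates equal

$$\langle\nabla L(w),v_i\rangle+O(\sqrt\alpha/\gamma^2).$$

For small $\alpha$, all these errors are at most $\zeta/\sqrt N$. Lemma 3 then applies to the first measurement with $\theta=O(1/M)$, and to the others with $\theta=\zeta$.

**Stage $k$.** Assume inductively that the stage starts with

$$\|w-q_k\|\le r_k,\qquad|y^w-c_k|\le4a.\tag{9}$$

A survey along the coordinate vectors gives $p_k$. Put $\ell_k=y^w+\langle p_k,q_k-w\rangle$. By (9) and A2, the estimates satisfy (5), and the planner returns $q_{k+1}$ and $c_{k+1}$. Set

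$$s=\|p_k\|,\qquad u=p_k/s,\qquad v=q_{k+1}-w.$$

For $j=1,\dots,M$, the agents do the following.

1. They make a survey along $v$, which updates $s$ and gives an estimate $D$ of $\langle\nabla L(w),v\rangle$.
2. They take a masked measurement with amplitude $a$, with reference $Y_j=c_k+j(c_{k+1}-c_k)/M$, and with base
$$\bar w=w+\frac vM+\frac{Y_j-y^w-D/M}{s}\,u.$$
3. Its nominal point and its reading become the new $w$ and $y^w$.

We check that (9) is restored. By Lemma 2, $r_k\le4\gamma^3$ and $\|v\|=O(\gamma^3)$. Moreover, $\langle\nabla L,u\rangle\ge\gamma$ throughout the ball $\mathcal B$ of radius $\gamma/4$ about the first anchor of the stage.

Suppose that the current anchor is in $\mathcal B$ and $|y^w-Y_{j-1}|\le4a$. Then $|Y_j-y^w|+|D|/M=O(\gamma^3/M)$. So $\bar w$ and the next anchor are within $O(\gamma^2/M)$ of $w$. The base $\bar w$ was chosen so that the linear prediction of $L(\bar w)$ equals $Y_j$. Hence

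$$|L(\bar w)-Y_j|=O(\gamma^4/M^2+\zeta+\varrho\sqrt N)=O(a/M).$$

The relative error of $s$ at $\bar w$ and at the next anchor is $O(1/M)$, and $a/s^2=O(1/M)$. Lemma 3 therefore applies with $\theta=O(1/M)$. In particular, the new reading is within $4a$ of $Y_j$. The total displacement over the stage is $O(\gamma^2)$, so by induction all anchors stay in $\mathcal B$.

The last anchor has the form $q_{k+1}+tu$. Both it and $q_{k+1}$ lie in $\mathcal B$, where the slope along $u$ is at least $\gamma$. Thus

$$|t|\le(|e_{k+1}|+5a)/\gamma\le r_{k+1},$$

which gives (9) for $k+1$.

**Length and accuracy.** The protocol has $3N-2+K(N+1+3M)$ rounds, and $K=O(\varepsilon^{-14})$. All states are within $\varepsilon$ of $Z$. The last one is within $r_K+3\varrho\sqrt N\le\varepsilon$ of $q_K$. Lemma 2 now gives (i).

**Form of the broadcast.** Let $\xi$ consist of $\xi^0$ and all normalized readings. The schedule and the amplitudes are fixed. Each reference is either an earlier reading or a point of the ramp (6), which is determined by $y_0$ and $c=c_K$. So the broadcast is a fixed function $\Psi(y_0,c,\xi)$. Also $c-y_0\in\nu\mathbb Z\cap[-3,3]$.

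At a cost of $\delta/4$ in total variation, replace the outcome of the key agreement by the ideal one of Lemma 4. Every masked measurement then uses a key block that is independent of the past. By Lemma 3 and (4), given $(\xi^0,\hat p)$, the squared Hellinger distance of the normalized readings from independent copies of $V$ is

$$O\big(KM\cdot M^{-2}+K(N+M)\zeta^2\big)=O(K/M)\le\delta^2/16.$$

This proves (iii).

**Secrecy.** Take two problems with the same $y_0$ and $L^*$. Every reading is within $\gamma$ of the current value of the ramp, where the ramp is constant if the agents stop after the key agreement. If $|y_0-L^*|\le4\gamma$, both ramps stay within $4\gamma$ of $L^*$. Both censored broadcasts are then entirely blank.

Otherwise neither run stops after the key agreement. Couple the runs so that their vectors $\xi$ agree with probability at least $1-\delta$. On this event the readings agree until the ramps separate. From then on, both ramps lie between the two final levels, hence within $4\gamma$ of $L^*$. All remaining readings are blank, which proves (ii). ∎

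## 4. LOWER BOUNDS

The lower bounds hold already without constraints, and even if the agents share all their random numbers.

**Theorem 2.** *There are absolute constants $\kappa_0,\varepsilon_0,\delta_0>0$ with the following property. Let $m=0$, $z^0=0$, $Z=\{\|x\|\le1/2\}$, $\sigma\le N^{-3/2}/100$, $\varepsilon\le\varepsilon_0$ and $\delta\le\delta_0$. Consider a protocol of length $T$ that is $\delta$-secret on the class A1–A3 and ends at an $\varepsilon$-solution with probability at least $0.9$ on each of its problems. Then*

$$T\ge N/2\qquad\text{and}\qquad T\ge\kappa_0\delta^{-2}.$$

*If the protocol has these properties on the larger class in which A2 is replaced by "$L$ is $1$-Lipschitz on $Z_1$", then $T\ge\kappa_0e^{\kappa_0/\delta}$.*

A deterministic protocol that is $\delta$-secret for some $\delta<1$ is $0$-secret. In the setting of Theorem 2, no accurate deterministic protocol therefore has any nontrivial secrecy.

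*Proof.* **Step 1: the bound in $N$.** Let $F(x)=\|x-p\|^2/4$, with $p$ uniform on the sphere of radius $1/2$. Assumption A3 fails with probability at most $4\sigma N^{3/2}\le0.04$. A reading at $x$ reveals only $\langle p,x\rangle$.

Suppose $T\le N$ and fix the random numbers of the protocol. By successive orthogonalization and rotation invariance, the projection of $p$ onto the span of $z(1),\dots,z(T)$ has expected squared norm at most $T/(4N)$. On success, $\|z(T)-p\|\le\varepsilon+2\sqrt\varepsilon\le1/4$, so this squared norm is at least $3/16$. Success has probability at least $0.85$, which gives $T\ge N/2$.

**Step 2: the protocol cannot jump to the minimum.** From now on let

$$F_0(x)=\|x-p\|^2/8,\qquad p=(1,\dots,1)/(4\sqrt N),\qquad v_0=F_0(0)=1/128.$$

All problems below have initial value $v_0$ and optimal value $0$.

Let $\chi$ be a smooth radial cutoff about $p$, equal to $1$ up to radius $1/16$ and to $0$ beyond radius $1/8$. For a unit vector $d$ and a small absolute constant $\kappa$, define

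$$F^\pm(x)=F_0(x\mp\kappa\chi(x)d).$$

Their Hessians lie between $I/8$ and $3I/8$, they satisfy A1–A3, and they vanish at $p\pm\kappa d$. With $v_*=\kappa^2/32$, the sets $\{F^+\le v_*\}$ and $\{F^-\le v_*\}$ are disjoint by strong convexity. The three functions have the same set $\{F<v_0/2\}$ and agree outside it. Take $\varepsilon_0<v_*/2$ and $\delta_0\le0.05$.

Let $\tau$ be the first round with a reading below $v_0/2$. For the same random numbers, $\tau$ and $z(\tau)$ are the same for the three problems. Success implies $y_T\le2\varepsilon$, so $P(\tau\le T)\ge0.9$. For at least one of $F^\pm$, the event

$$G=\{\tau\le T,\ y_\tau>v_*\}$$

thus has probability at least $0.45$. It is determined by the censored broadcast, so

$$P_{F_0}(G)\ge0.4.\tag{10}$$

**Step 3: choosing a scale.** Consider the jumps of the running minimum of the readings that land in $\mathcal I=[v_*,3v_0/4]$. On $G$, their lengths add up to at least $v_0/4$. Those shorter than $v_0/(8T)$ contribute at most $v_0/8$.

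For integers $s\ge0$ with $2^s\le8T$, let $n_s$ count the jumps whose length lies in $[2^s,2^{s+1})\,v_0/(8T)$, and put $\Delta_s=2^sv_*/(16T)$. By (10), $\sum_s\Delta_s\mathbb E_{F_0}n_s=\Omega(1)$. Since $\sum_s2^{-s/4}<\infty$, there is an $s$ with

$$\mu:=\Delta_s\mathbb E_{F_0}n_s=\Omega(2^{-s/4}).\tag{11}$$

Write $\Delta=\Delta_s$. Then $\mu\le1$ and $\Delta\le v_*/2$, and each counted jump has length at least $\Delta$. If $\delta\ge\mu/4$, then $\delta=\Omega(T^{-1/4})$ and the bound on $T$ follows. So assume $\delta<\mu/4$.

Take a grid of cells $[a_j,a_j+\Delta)$, and number those that meet $\mathcal I$ from top to bottom by $j=1,\dots,J$. They lie in $[v_*/2,7v_0/8]$, and $J\Delta\le1$. Let $\tau_j$ be the first round with a reading below $a_j+\Delta$. Put $U_j=(y_{\tau_j}-a_j)/\Delta$ if this reading exists and lies in cell $j$, and $U_j=0$ otherwise. Define

$$W=\Delta\cdot\#\{j:U_j\in[1/4,3/4]\}\in[0,1].$$

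A counted jump that lands in cell $j$ occurs at time $\tau_j$. Every point lies in the middle half of a cell for one of two grids shifted by $\Delta/2$. We can thus choose the grid so that $\mathbb E_{F_0}W\ge\mu/2$. The $U_j$ are functions of the censored broadcast. By secrecy,

$$\mathbb EW\ge\mu/4\tag{12}$$

for every problem of the class with initial value $v_0$ and optimal value $0$.

**Step 4: the bound in $\delta$.** Let $b:\mathbb R\to[0,1]$ be smooth, supported in $(0,1)$, and equal to $1$ on $[1/5,4/5]$. For $\omega\in\{\pm1\}^J$, put

$$F_\omega=\varphi_\omega\circ F_0,\qquad\varphi_\omega(v)=v+\kappa'\Delta^2\sum_j\omega_j\,b\Big(\frac{v-a_j}\Delta\Big).$$

Here $\kappa'$ is a small absolute constant. We have $\varphi_\omega'=1+O(\kappa')$ and $\varphi_\omega''=O(\kappa')$. Since

$$\nabla^2F_\omega=\varphi_\omega'I/4+\varphi_\omega''\nabla F_0\nabla F_0^{T},$$

the function $F_\omega$ satisfies A1–A3. Also, $\varphi_\omega$ is increasing and maps each cell onto itself.

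Draw $\omega$ uniformly and run the protocol on $F_\omega$. Let $\mathcal G_j$ be generated by the protocol's random numbers and by $\omega_1,\dots,\omega_{j-1}$. All readings before $\tau_j$ lie above cell $j$. Hence $\tau_j$, $z(\tau_j)$ and $U_1,\dots,U_{j-1}$ are $\mathcal G_j$-measurable.

Define $\tilde U_j$ like $U_j$, with $F_0(z(\tau_j))$ in place of the reading. Then $U_j=\tilde U_j+\kappa'\Delta\omega_jb(\tilde U_j)$, and

$$d_j:=\mathbb E[\omega_jU_j\mid\mathcal G_j]=\kappa'\Delta\,b(\tilde U_j)\in[0,\kappa'\Delta].$$

If $U_j\in[1/4,3/4]$, then $b(\tilde U_j)=1$. By (12), $\mathbb E\sum_jd_j\ge\kappa'\mu/4$.

To detect this drift with a bounded statistic, we use the product of McLeish (1974):

$$P_j=\prod_{l\le j}(1+\mathrm i\,t\,\omega_lU_l),\qquad t=\mu\sqrt\Delta/32.$$

Since $t^2J\le1$, we have $|P_j|\le2$. Splitting $P_j-1$ into a martingale and its drift gives

$$\mathbb E|P_j-1|\le2t\sqrt J+2t\kappa'J\Delta\le4t/\sqrt\Delta=\mu/8.$$

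Consequently,

$$\mathbb E\operatorname{Im}P_J=t\sum_j\mathbb E[d_j\operatorname{Re}P_{j-1}]\ge t\kappa'\Big(\frac\mu4-\frac\mu8\Big)=\frac{\kappa'\mu^2\sqrt\Delta}{256}.$$

If the protocol is instead run on $F_0$, the $U_j$ are independent of $\omega$, and $\mathbb E\operatorname{Im}P_J=0$. For each fixed $\omega$, $\operatorname{Im}P_J$ is a function of the censored broadcast that is bounded by $2$. Secrecy and (11) now give

$$4\delta\ge\kappa'\mu^2\sqrt\Delta/256=\Omega(T^{-1/2}).$$

**Step 5: the nonsmooth case.** Let $\chi_0$ be smooth, equal to $0$ below $v_*/2$ and to $1$ above $v_*$. For $h\in[v_0/2,3v_0/4]$, put

$$F^h=\varphi^h\circ F_0,\qquad\varphi^h(v)=v+\kappa'(h-v)_+\chi_0(v).$$

Decrease $\kappa'$ if necessary. Away from the level $h$, the Hessian formula of Step 4 shows that $F^h$ is locally convex. Near that level, $\varphi^h$ is convex and increasing. So $F^h$ belongs to the larger class.

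Let $O_h$ be $h$ minus the first reading below $h$, or $\infty$ if there is none. Put $Q_h(u)=P_{F_0}(O_h\le u)$. For the same random numbers, this reading is taken at the same point under $F_0$ and $F^h$. If $O_h\le h-v_*$ under $F_0$, then passing to $F^h$ multiplies $O_h$ by $1-\kappa'$. Secrecy gives

$$Q_h((1-\kappa')u)\ge Q_h(u)-\delta\qquad\text{for }0<u\le h-v_*.$$

By (10), $Q_h(h-v_*)\ge0.4$. Hence $Q_h((1-\kappa')^k)\ge0.2$ for $k=\lfloor1/(5\delta)\rfloor$.

In any run, the set of $h$ with $O_h\le u$ has measure at most $Tu$. Integrating over $h$ yields $v_0/20\le T(1-\kappa')^k$, which is the exponential bound. ∎

**Remark 1.** The key agreement uses extremely small displacements. With exact readings, exponentially small signals cannot be avoided even in the smooth class. Indeed, $\varphi(v)=v-\kappa'(v-v_0)\chi_0(v)$ gives a smooth problem $\varphi\circ F_0$, and contracts all values above $v_*$ towards $v_0$ by the factor $1-\kappa'$. Apply the iteration of Step 5 to the first reading that differs from $v_0$. By (10), under $F_0$ this reading lies in $(v_*,1)$ with probability at least $0.4$. With probability at least $0.2$, it therefore differs from $v_0$ by only $e^{-\Omega(1/\delta)}$.

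## 5. AGENTS WITH UNICYCLE DYNAMICS

Now let $x$ consist of the planar positions of vehicles

$$\dot x_i=v_i\,e(\theta_i+\Omega_it),\qquad e(\theta)=(\cos\theta,\sin\theta)^T.$$

The input is the forward speed $v_i$. Vehicle $i$ knows its turning rate $\Omega_i\ne0$, but not its initial heading $\theta_i$. We express its displacement in the frame of that heading. The multipliers remain single integrators.

**Corollary 1.** *Let $X$ be a ball centered at $x(0)$, and let the sampling period be at least $\max_i2\pi/|\Omega_i|$. If A1 and A2 hold, and A3 holds in the vehicles' frames, then the conclusions of Theorem 1 hold with speeds $|v_i|\le|\Omega_i|$.*

*Proof.* The change of frames is an isometry, so it preserves A1, A2 and the shape of $X$. Each vehicle acts for two scalar agents. To perform a displacement $d$, it applies

$$v_i(t)=\frac{|\Omega_i|}{\pi}\langle d,e(\Omega_it)\rangle$$

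during one full turn and then sets $v_i=0$. The integral of $ee^T$ over one turn is $\pi I/|\Omega_i|$, so the displacement is exactly $d$. Finally, $\|d\|\le\operatorname{diam}Z_1\le3<\pi$. ∎

## 6. CONCLUSIONS

Under A1–A3, a sampled Lagrangian broadcast can steer a team to an approximate saddle point while telling an outside listener little more than the initial and optimal values. At fixed small accuracy, the worst-case cost is $\Theta(N+\delta^{-2})$ measurements, so secrecy adds a term that does not grow with the team. Without smoothness, the cost is at least exponential in $1/\delta$. Noisy readings, listeners who hear the signal between samples, secrecy against members of the team, and the optimal dependence on $\varepsilon$ remain open.
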